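# Restricted Eigenvalues of Incoherent Data Are Superpolynomially Small

Claude

*Autonomous unpublished manuscript*

## Abstract

The restricted eigenvalue of $N$ unit vectors in $\mathbb R^d$ is the least singular value of their worst $d\times d$ submatrix. It sets the noise level in the exact clustering guarantee of Wang, Wang and Singh [16] for sparse subspace clustering, and Balan and Wang [1] conjectured that it is always exponentially small when $N=2d-1$. Such decay is known for random matrices and for special algebraic families. For general deterministic data the known upper bounds are polynomial. In this paper we prove the bound $d^{-\Omega(\log d)}$ for every data set with $N\ge 3d/2$ points that satisfies an average incoherence condition. This includes every tight frame of coherence at most $d^{-\epsilon}$. The main tool is a sparse approximation theorem: in a highly redundant incoherent frame, every vector is within polynomially small distance of the span of $d/2$ frame vectors. The exponential rate, and the case of coherent data, remain open.

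## 1 INTRODUCTION

Sparse subspace clustering (SSC) [6] groups points that lie near a union of subspaces by writing each point as a sparse combination of the others. Under geometric conditions, the resulting graph has no edges between different subspaces [15]. A single subspace may nevertheless split into several components [12].

Wang, Wang and Singh [16] repaired this by merging components whose spans are close. Their proof needs every $d$ points of a $d$-dimensional cluster to be independent with a margin $\sigma$, and it tolerates noise proportional to $\sigma$. They regarded this as the main weakness of their result, and they expected $\sigma$ to be exponentially small for random points. Their theorem is deterministic, however, so it matters whether well-chosen data can have a good margin.

The same question arises elsewhere. The number $\sigma$ measures the stability of a frame under the largest correctable number of erasures [7]. For $N=2d-1$ it also controls the local stability of real phase retrieval, and it is the subject of the Balan–Wang conjecture [1].

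Incoherent tight frames, such as equiangular tight frames, are natural candidates for a large margin. We show that none of them achieves an inverse polynomial one. In fact, *every* point of such a frame is within $d^{-\Omega(\log d)}$ of the span of fewer than $d$ other points. The data may be chosen adversarially, because all randomness in the proof comes from our own choice of points. To our knowledge, this is the first superpolynomial bound on $\sigma$ that uses neither a random model nor algebraic structure.

### 1.1 Problem setup and notations

We consider one cluster and identify its subspace with $\mathbb R^d$. The data matrix $X=(x_1,\dots,x_N)\in\mathbb R^{d\times N}$ has rank $d$ and columns of unit norm. For $T\subseteq[N]$, $X_T$ is the corresponding submatrix. The *restricted eigenvalue* is
$$\sigma(X)=\min_{|T|=d}\sigma_d(X_T).$$
The data are in *general position* if $\sigma(X)>0$. If $i\notin T$ and $|T|<d$, then extending $T\cup\{i\}$ to a set of size $d$ shows that
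$$\sigma(X)\le \operatorname{dist}\big(x_i,\operatorname{span}X_T\big).\tag{1.1}$$

We write $p=d/N$ and $Q=X^\top(XX^\top)^{-1}X$. The matrix $Q$ is an orthogonal projector, and its diagonal entries average to $p$. We call $X$ a *tight frame* if $XX^\top=p^{-1}I$, in which case $Q=pX^\top X$. The *coherence* is $\mu=\max_{i\ne j}|\langle x_i,x_j\rangle|$.

The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean, operator and Frobenius norms. The constants $c,c_0,\delta_0,\eta_0$ are positive and absolute. We do not optimize them.

## 2 RELATED WORK

Table 1 lists upper bounds on $\sigma(X)$ when $N$ is about $2d$.

For Gaussian matrices, Shmalo [14] determined the exponential rate, which is $4^{-d+o(d)}$ at $N=2d-1$. This was extended to other matrices with independent entries in [17, 18]. Those arguments depend on the randomness of the matrix. For consecutive rows of a Fourier matrix, exponential decay comes from the polynomial structure of the rows [2]. For arbitrary matrices we know only of polynomial bounds [1, 11].

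*Table 1: Upper bounds on the restricted eigenvalue. A star marks the present paper.*

| Data | Bound | Source |
|---|---|---|
| Arbitrary | polynomial in $1/d$ | [1, 11] |
| Random, independent entries | $e^{-\Omega(d)}$ | [14, 17, 18] |
| Consecutive Fourier rows | $e^{-\Omega(d)}$ | [2] |
| **Arbitrary incoherent data** | $d^{-\Omega(\log d)}$ | (*) |

Our proof borrows several ideas.

- Gaining a polynomial factor each time the problem is halved is the mechanism of the Karmarkar–Karp differencing method [10].
- Repeated projection from data points was used by Zakharov [19] to find simplices of small volume. A volume bound of that size does not give a comparable bound on the least singular value.
- We use Maurey's sampling argument [13] and a multiplicative martingale modelled on Eldan's stochastic localization [5].
- We choose pivots by the sequential sampling rule for determinantal measures [9].

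Maurey's argument alone gives only constant accuracy with $d/2$ vectors. The new step is to keep the approximation residual close to the mean of a slowly changing distribution on the data.

## 3 UPPER BOUNDS ON THE RESTRICTED EIGENVALUE

We first treat densely sampled data, where $N/d$ is large. This case contains the sparse approximation theorem. Sec. 3.2 gives the main result, which needs only $N\ge 3d/2$. Sec. 3.3 discusses the assumption and the limits of the method.

### 3.1 The densely sampled case

**Definition 3.1 (Diffuse system).** A finite family $(v_i)$ in an $r$-dimensional Euclidean space is *$\delta$-diffuse* if $\frac13I\preceq\sum_iv_iv_i^\top\preceq I$ and some set $J$ of indices of nonzero vectors satisfies
$$\sum_{i\in J}|v_i|^2\ge(1-\delta)r,\qquad \sum_{i,j\in J}\frac{\langle v_i,v_j\rangle^4}{|v_i|^2|v_j|^2}\le\delta r.$$

The second sum includes the terms $i=j$. A diffuse system therefore has many more vectors than dimensions.

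**Theorem 3.1 (Approximation with half the dimension).** *Let $(v_i)$ be $\delta$-diffuse in dimension $r$, with $\delta\le\delta_0$. For every vector $x$ there is a set $T$ with $|T|\le r/2$ and*
$$\operatorname{dist}\big(x,\operatorname{span}\{v_i:i\in T\}\big)\le\delta^{c_0}|x|.$$

The proof is in Appendix A. It is a randomized matching pursuit. At each step we build a distribution on the signed, normalized data whose mean is nearly proportional to the current residual, and we subtract a multiple of a sample from it. Each sample adds noise to the residual. By incoherence, the noise can be absorbed by a small change in the weight of each point.

Projecting away the chosen vectors leaves a diffuse system, so Theorem 3.1 can be applied about $\log(1/\delta)$ times. This gives the following bound, proved in Appendix B.

**Theorem 3.2.** *Suppose $\sum_{i,j}Q_{ij}^4\le\eta\,p^2d$ for some $\eta\le\eta_0$. Then*
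$$\sigma(X)\le\sqrt d\,\exp\big(-c\log^2(1/\eta)\big).$$

The diagonal terms force $\eta\ge p$. Theorem 3.2 therefore says nothing when $N$ is proportional to $d$ with a small constant.

### 3.2 The general case

We now remove the diagonal from the fourth moment and ask instead that it be nearly constant.

**Assumption 3.1 (Average incoherence).** For some $\eta\in[1/d,\eta_0]$,
$$\eta(X):=\frac1{p^2d}\sum_{i\ne j}Q_{ij}^4+\frac1{pd}\sum_i(Q_{ii}-p)^2\le\eta .$$

For a tight frame the second sum vanishes and $\sum_j\langle x_i,x_j\rangle^2=N/d$. Hence
$$\eta(X)=\frac d{N^2}\sum_{i\ne j}\langle x_i,x_j\rangle^4\le\mu^2.\tag{3.1}$$

Algorithm 1 outlines the construction. Its second step lowers the dimension until the remaining points are densely sampled, while keeping them incoherent.

> **Algorithm 1** Finding a near dependence through a given point
>
> 1. **Input:** $X$, $\eta$ and an index $i$. Put $v_j=(XX^\top)^{-1/2}x_j$.
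> 2. **Pivoting:** repeatedly pick an index other than $i$, by the rule in Lemma C.1, and project all vectors orthogonally to the picked vector. Stop in dimension $\lceil\eta^{1/136}d\rceil$.
> 3. **Halving:** apply Theorem 3.1 to the current projection of $v_i$, using the other vectors. Project orthogonally to the vectors it picks. Repeat $\Theta(\log(1/\eta))$ times.
> 4. **Output:** the index set $T$ of a maximal independent subfamily of the picked points.

**Theorem 3.3.** *Let $N\ge3d/2$ and let Assumption 3.1 hold. For every $i$ with $Q_{ii}\le2/3$ there is a set $T\not\ni i$ with $|T|\le(1-\eta^{1/68})d$ and*
$$\operatorname{dist}\big(x_i,\operatorname{span}X_T\big)\le\|X\|\sqrt{Q_{ii}}\,\exp\big(-c\log^2(1/\eta)\big).$$
*In particular, $\sigma(X)\le\sqrt d\,\exp(-c\log^2(1/\eta))$.*

The proof is in Appendix C. For a tight frame, $Q_{ii}=p\le2/3$ and $\|X\|\sqrt{Q_{ii}}=1$ for every $i$. Together with Eq. (3.1), this gives the following.

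**Corollary 3.1.** *Fix $\epsilon\in(0,1/2]$ and let $d$ be sufficiently large. Let $X$ be a tight frame with $N\ge3d/2$ and $\mu\le d^{-\epsilon}$. Then every point is within $d^{-c\epsilon^2\log d}$ of the span of fewer than $d$ other points, and so*
$$\sigma(X)\le d^{-c\epsilon^2\log d}.$$

**Remark 1.** The clustering theorem of [16] requires the noise level to be below $\rho^2\sigma/(16(1+\rho))$, where $\rho\le1$ is the inradius. Adding points can only decrease $\sigma$. That requirement therefore excludes inverse polynomial noise as soon as one cluster *contains* a set of at least $3d/2$ points with $\eta(X)\le d^{-\epsilon}$. This limits the guarantee. It does not show that the algorithm fails.

**Remark 2.** Corollary 3.1 applies with $\epsilon=1/2$ to every real equiangular tight frame with $N\ge3d/2$. For $N=2d-1$ and data in general position, $\sigma(X)$ is the stability parameter of [1]. Thus phase retrieval from $2d-1$ incoherent measurements is never stable with a polynomial constant.

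**Remark 3.** The construction is efficient in real arithmetic. Each pivot is found by trying at most $N$ candidates. Each halving step is a random experiment of polynomial size whose outcome can be checked. A nearly singular submatrix can therefore be found in randomized polynomial time.

### 3.3 Discussion on Assumption 3.1

Tightness is only a normalization. Forster's theorem [8] states that if $N>d$ and $X$ is in general position, then there is an invertible $A$ for which the vectors $\tilde x_j=Ax_j/|Ax_j|$ form a tight frame $\tilde X$.

**Proposition 3.1.** *If $N\ge3d/2$ and $\tilde X$ satisfies Assumption 3.1, then $\sigma(X)\le\sqrt d\,\exp(-c\log^2(1/\eta))$.*

*Proof.* Choose $i$ to minimize $|Ax_i|$. By tightness,
$$\|A^{-1}\|_F^2=p\sum_j|A^{-1}\tilde x_j|^2\le d/|Ax_i|^2.$$
Hence $\operatorname{dist}(x_i,\operatorname{span}X_T)\le\sqrt d\,\operatorname{dist}(\tilde x_i,\operatorname{span}\tilde X_T)$ for every $T$. Apply Theorem 3.3 to $\tilde X$ and use Eq. (1.1). ∎

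It follows that *any* data set with $N\ge3d/2$ and $\sigma(X)\ge d^{-O(1)}$ has $\eta(\tilde X)\ge\exp(-O(\sqrt{\log d}))$. This is within a factor $d^{o(1)}$ of the trivial upper bound $\eta(\tilde X)\le 1$.

Theorem 3.1 does need incoherence. For repeated copies of the standard basis, the vector $r^{-1/2}(1,\dots,1)$ is at distance at least $1/\sqrt2$ from every span of $r/2$ of them. The accuracy in Theorem 3.1 is also optimal up to the value of $c_0$.

**Proposition 3.2.** *For any $M\ge r$ vectors in $\mathbb R^r$, some unit vector is at distance at least $r/(60M)$ from every span of at most $r/2$ of them.*

*Proof.* Let $m=\lceil r/2\rceil$ and let $g$ be a standard Gaussian vector. There are at most $(eM/m)^m$ spans, each of codimension at least $m$. Each is within $\sqrt{tm}$ of $g$ with probability at most $(et)^{m/2}$. For $\sqrt t=m/(10M)$, these probabilities sum to less than $1/2$. Also $|g|\le2\sqrt r$ with probability at least $3/4$. Normalize an outcome for which both events are favorable. ∎

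For $r$ a power of $4$, there are up to $r/2+1$ mutually unbiased orthonormal bases of $\mathbb R^r$ [3]. The union of $M/r$ of them, scaled by $\sqrt{r/M}$, is $\delta$-diffuse with $\delta=2r/M$. Its accuracy is therefore no better than $\delta/120$.

## 4 CONCLUSION

We have shown that incoherent data cannot have an inverse polynomial restricted eigenvalue, however the points are arranged. A clustering guarantee that tolerates polynomial noise on such data must therefore avoid the worst set of $d$ points.

Our result falls short of the Balan–Wang conjecture in two ways. First, the rate is $\exp(-c\log^2d)$ and not $\exp(-cd)$. By Proposition 3.2, a sharper form of Theorem 3.1 cannot close this gap when $N$ is polynomial in $d$.

Second, we do not cover data that remain coherent after Forster's normalization. A proof for such data would have to use general position in an essential way. Totally unimodular matrices have exact dependences, but all their nonsingular square submatrices are polynomially conditioned; see [4].

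## References

[1] R. Balan and Y. Wang. Invertibility and robustness of phaseless reconstruction. *Applied and Computational Harmonic Analysis*, 38(3), 2015.

[2] A. Barnett. How exponentially ill-conditioned are contiguous submatrices of the Fourier matrix? *SIAM Review*, 64(1), 2022.

[3] A. R. Calderbank, P. J. Cameron, W. M. Kantor and J. J. Seidel. $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets. *Proceedings of the London Mathematical Society*, 75(2), 1997.

[4] F. Ekbatani, B. Natura and L. Végh. Circuit imbalance measures and linear programming. In *Surveys in Combinatorics*, 2022.

[5] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23, 2013.

[6] E. Elhamifar and R. Vidal. Sparse subspace clustering: Algorithm, theory, and applications. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 35(11), 2013.

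[7] M. Fickus and D. Mixon. Numerically erasure-robust frames. *Linear Algebra and its Applications*, 437(6), 2012.

[8] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65(4), 2002.

[9] J. B. Hough, M. Krishnapur, Y. Peres and B. Virág. Determinantal processes and independence. *Probability Surveys*, 3, 2006.

[10] N. Karmarkar and R. Karp. The differencing method of set partitioning. Technical report, University of California, Berkeley, 1982.

[11] Y. Liu and Y. Wang. On the decay of the smallest singular value of submatrices of rectangular matrices. *Asian-European Journal of Mathematics*, 9(4), 2016.

[12] B. Nasihatkon and R. Hartley. Graph connectivity in sparse subspace clustering. In *CVPR*, 2011.

[13] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

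[14] Y. Shmalo. Extreme least singular values of Gaussian row submatrices and a phase retrieval stability problem. arXiv:2607.06249, 2026.

[15] M. Soltanolkotabi and E. Candès. A geometric analysis of subspace clustering with outliers. *The Annals of Statistics*, 40(4), 2012.

[16] Y. Wang, Y.-X. Wang and A. Singh. Graph connectivity in noisy sparse subspace clustering. In *AISTATS*, 2016.

[17] S. Wen, C. E. Häggblom and X. Yang. Universality of smallest singular values of random row submatrices and phase retrieval problems. arXiv:2611.06736, 2026.

[18] X. Yang, S. Wen and Y. Shmalo. Extreme least singular values of random row submatrices with bounded-density subgaussian entries. arXiv:2608.07410, 2026.

[19] D. Zakharov. Upper bounds for Heilbronn's triangle problem in higher dimensions. *Bulletin of the London Mathematical Society*, 2024.

## Appendix A: PROOF OF THE APPROXIMATION THEOREM

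This section proves Theorem 3.1. Write
$$\delta=e^{-100H},\qquad D=e^{2H},\qquad \gamma=e^{-20H}.$$
Taking $\delta_0$ small makes $H$ as large as we need.

Let $\Omega=J\times\{\pm1\}$. For $\omega=(i,\pm1)$, put $u_\omega=\pm v_i/|v_i|$ and $\pi_\omega=|v_i|^2/2$. For $f:\Omega\to\mathbb R$, define
$$b(f)=\sum_\omega\pi_\omega f(\omega)u_\omega,\qquad S(f)=\sum_\omega\pi_\omega f(\omega)u_\omega u_\omega^\top .$$
Definition 3.1 gives
$$S(1)\preceq I,\qquad\sum_\omega\pi_\omega\le r,\qquad\|I-S(1)\|_F^2\le\delta r,\qquad\sum_{\omega,\omega'}\pi_\omega\pi_{\omega'}\langle u_\omega,u_{\omega'}\rangle^4\le\delta r.\tag{A.1}$$
The third bound holds because $0\preceq I-S(1)\preceq I$ and its trace is at most $\delta r$.

We record two consequences. First,
$$|b(f)|^2\le\sum_\omega\pi_\omega f(\omega)^2,\qquad\|S(f)\|_F^2\le\sum_\omega\pi_\omega f(\omega)^2.\tag{A.2}$$
The left inequality is Cauchy–Schwarz with $S(1)\preceq I$. The right one follows from $2f(\omega)f(\omega')\le f(\omega)^2+f(\omega')^2$ and $\sum_{\omega'}\pi_{\omega'}\langle u_\omega,u_{\omega'}\rangle^2\le1$.

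Second, $\|S(1)\|_F^2\ge(1-\delta)^2r$, while Cauchy–Schwarz gives $\|S(1)\|_F^4\le r^2\cdot\delta r$. Hence $r\ge1/(2\delta)$.

Call $\varphi:\Omega\to[0,2D]$ *admissible* if $\varphi\equiv0$ or $\|S(\varphi)-I\|_F^2\le\gamma r$. In both cases $\operatorname{tr}S(\varphi)\le2r$. A *draw from $\varphi$* is a random vector $z$ that equals $u_\omega$ with probability $\pi_\omega\varphi(\omega)/(2r)$, and equals $0$ with the remaining probability. Thus
$$\mathbb Ez=\frac{b(\varphi)}{2r},\qquad\mathbb Ezz^\top=\frac{S(\varphi)}{2r}\preceq\frac DrI.\tag{A.3}$$

The key lemma says that accumulated sampling noise is close to $b(f)$ for an admissible $f$.

**Lemma A.1.** *Let $t\ge0$. Suppose that for each $s\le t$, conditionally on $z_1,\dots,z_{s-1}$, the vector $z_s$ is a draw from an admissible $\varphi_s$ determined by $z_1,\dots,z_{s-1}$. Let $\xi_s=z_s-b(\varphi_s)/(2r)$. Fix numbers $a_s\in[0,H]$ with $\sum_sa_s^2\le Hr$, and a function $h:\Omega\to[-1,1]$ with $h(i,-1)=-h(i,1)$. Put*
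$$y=b(h)-\sum_{s\le t}a_s\xi_s .$$
*Then $\mathbb E|y|^2\le(1+H)r$. Moreover, there is an admissible $f$, determined by $z_1,\dots,z_t$, such that*
$$\mathbb E|b(f)-y|\le e^{-H/3}\sqrt r .$$

*Proof.* The $\xi_s$ are martingale differences with $\mathbb E|\xi_s|^2\le1$, and $|b(h)|^2\le r$ by Eq. (A.2). This proves the first claim.

Write $\mathbb E_s$ for expectation given $z_1,\dots,z_{s-1}$, and let $C_s=\mathbb E_s\xi_s\xi_s^\top$. By Eq. (A.3),
$$C_s\preceq S(\varphi_s)/(2r)\preceq(D/r)I.$$

*Step 1: the weights.* Decompose $\langle\xi_s,u_\omega\rangle=g_s(\omega)+\tau_s(\omega)$, where $g_s(\omega)$ is the variable
$$\langle z_s,u_\omega\rangle\,\mathbf 1\{|\langle z_s,u_\omega\rangle|\le1/(2H)\}$$
minus its conditional mean. Both parts have conditional mean zero, and $|g_s|\le1/H$. By Eq. (A.1),
$$\mathbb E_s\sum_\omega\pi_\omega\tau_s(\omega)^2\le4H^2\sum_\omega\pi_\omega\,\mathbb E_s\langle z_s,u_\omega\rangle^4\le4H^2D\delta.\tag{A.4}$$

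Start from $f_0=1+h$. Since $h$ is odd, $b(f_0)=b(h)$ and $S(f_0)=S(1)$. Call $\omega$ *active* at step $s$ if
$$f_{s-1}(\omega)\le D\quad\text{and}\quad u_\omega^\top S(\varphi_s)u_\omega\le2.$$
Let $w_s$ equal $f_{s-1}$ on active points and $0$ elsewhere, and set
$$f_s=f_{s-1}-a_sw_sg_s .$$
Because $|a_sg_s|\le1$, we have $0\le f_s\le2D$ throughout. Each $f_s(\omega)$ is a martingale. On active points, $\mathbb E_sg_s(\omega)^2\le\mathbb E_s\langle z_s,u_\omega\rangle^2\le1/r$. Therefore
$$\mathbb Ef_s(\omega)^2\le4\prod_{s'\le s}(1+a_{s'}^2/r)\le4e^H.\tag{A.5}$$

*Step 2: the matrix $S(f_s)$ stays near the identity.* It is a martingale with increments
$$-a_s\big[S\big(w_s\langle\xi_s,u_\cdot\rangle\big)-S(w_s\tau_s)\big].$$
For the first part, Cauchy–Schwarz and Eq. (A.1) give
$$\begin{aligned}\mathbb E_s\big\|S\big(w_s\langle\xi_s,u_\cdot\rangle\big)\big\|_F^2&=\sum_{\omega,\omega'}\pi_\omega\pi_{\omega'}w_s(\omega)w_s(\omega')\langle u_\omega,u_{\omega'}\rangle^2\,u_\omega^\top C_su_{\omega'}\\&\le D^2\sqrt{\delta r}\,\|C_s\|_F\le D^3\sqrt\delta .\end{aligned}$$
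Here we used $\sum_{\omega,\omega'}\pi_\omega\pi_{\omega'}(u_\omega^\top C_su_{\omega'})^2\le\|C_s\|_F^2\le D^2/r$. By Eqs. (A.2) and (A.4), the second part has mean square at most $4H^2D^3\delta$. Summing the orthogonal increments, and noting that $D^3\sqrt\delta=e^{-44H}$, we obtain
$$\mathbb E\|S(f_s)-I\|_F^2\le\delta r+Hr\big(2D^3\sqrt\delta+8H^2D^3\delta\big)\le e^{-43H}r.\tag{A.6}$$

*Step 3: the vector $b(f_t)$ follows $y$.* Let $F_s=S(f_{s-1}-w_s)$ be the contribution of the inactive points. Then $b(f_t)-y=\sum_sa_s\zeta_s$, where
$$\zeta_s=\xi_s-b(w_sg_s)=\big(I-S(f_{s-1})\big)\xi_s+b(w_s\tau_s)+F_s\xi_s .$$
These are martingale differences. The first term on the right has mean square at most $De^{-43H}$, by Eq. (A.6). The second has mean square at most $4H^2D^3\delta$.

The third term vanishes if $\varphi_s\equiv0$. Otherwise put $E=S(\varphi_s)-I$, so that $\|E\|_F^2\le\gamma r$. Since $0\preceq F_s\preceq S(f_{s-1})\preceq2DI$,
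$$2r\,\mathbb E_s|F_s\xi_s|^2\le\operatorname{tr}\big(F_s^2(I+E)\big)\le\operatorname{tr}F_s^2+4D^2\sqrt\gamma\,r,$$
$$\operatorname{tr}F_s^2\le\operatorname{tr}\big(F_sS(f_{s-1})\big)\le\operatorname{tr}F_s+2D\sqrt r\,\|S(f_{s-1})-I\|_F .$$
An inactive point has $f_{s-1}(\omega)>D$ or $|Eu_\omega|>1$. Also $\sum_\omega\pi_\omega|Eu_\omega|^2\le\gamma r$. Hence
$$\operatorname{tr}F_s\le D^{-1}\sum_\omega\pi_\omega f_{s-1}(\omega)^2+2D\gamma r .$$
Taking expectations and using Eqs. (A.5) and (A.6) gives $\mathbb E|F_s\xi_s|^2\le3e^{-H}$. Thus $\mathbb E|\zeta_s|^2\le10e^{-H}$, and
$$\mathbb E|b(f_t)-y|^2\le10He^{-H}r .$$

*Step 4: admissibility.* Let $f=f_t$ if $f_t$ is admissible, and $f\equiv0$ otherwise. By Eq. (A.6) and Markov's inequality, the second case has probability at most $e^{-23H}$. By Cauchy–Schwarz,
$$\mathbb E|b(f)-y|\le\sqrt{10He^{-H}r}+\sqrt{(1+H)e^{-23H}r}\le e^{-H/3}\sqrt r.\qquad∎$$

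*Proof of Theorem 3.1.* Assume $|x|=1$. The lower bound $\sum_iv_iv_i^\top\succeq\frac13I$ lets us write $x=\sum_i\lambda_iv_i$ with $\sum_i\lambda_i^2\le3$. Put $L=e^{H/400}$ and $n=\lfloor r/4\rfloor\ge r/5$. Define
$$J_1=\{i\in J:|\lambda_i|\le L|v_i|/\sqrt r\},\qquad x'=\sum_{i\in J_1}\lambda_iv_i,\qquad x''=x-x'.$$
We approximate each of $x'$ and $x''$ using at most $n$ vectors.

*The part $x''$.* The indices outside $J$ satisfy $\sum|v_i|^2\le\delta r$. Those in $J\setminus J_1$ satisfy $|v_i|<\sqrt r|\lambda_i|/L$. Hence
$$m:=\sum_{i\notin J_1}|\lambda_i||v_i|\le\sqrt{3\delta r}+3\sqrt r/L\le4\sqrt r/L .$$
The vector $x''$ is $m$ times the mean of a random unit vector of the form $\pm v_i/|v_i|$. Averaging $n$ independent copies gives mean square error at most $m^2/n$. So $x''$ is within $9/L$ of the span of at most $n$ of the vectors.

*The part $x'$.* Put $h(i,\pm1)=\pm\lambda_i\sqrt r/(L|v_i|)$ for $i\in J_1$, and $h=0$ elsewhere. Then $|h|\le1$, and
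$$y_0:=b(h)=(\sqrt r/L)\,x'.$$
Let $\alpha=H/4$ and $\kappa=H/(16r)\le1$. We construct admissible $\varphi_t$, draws $z_t$ from them, and vectors
$$y_t=(1-\kappa)y_{t-1}-\alpha\xi_t=b\big((1-\kappa)^th\big)-\sum_{s\le t}\alpha(1-\kappa)^{t-s}\xi_s .$$
The squared coefficients of the $\xi_s$ sum to at most $\alpha^2/\kappa=Hr$. So once $z_1,\dots,z_{t-1}$ have been defined, Lemma A.1 applies to $y_{t-1}$. We take $\varphi_t$ to be the admissible function it provides. The error $e_t=b(\varphi_t)-y_{t-1}$ then satisfies $\mathbb E|e_t|\le e^{-H/3}\sqrt r$.

Since $\alpha\xi_t=\alpha z_t-2\kappa\,b(\varphi_t)$, the recursion can also be written as
$$y_t=(1+\kappa)y_{t-1}-\alpha z_t+2\kappa e_t .$$
Dividing by $(1+\kappa)^t$ and summing gives
$$y_0-\alpha\sum_{t\le n}(1+\kappa)^{-t}z_t=(1+\kappa)^{-n}y_n-2\kappa\sum_{t\le n}(1+\kappa)^{-t}e_t .$$
We have $(1+\kappa)^{-n}\le e^{-\kappa n/2}\le e^{-H/160}$. Lemma A.1 gives $\mathbb E|y_n|\le\sqrt{(1+H)r}$. Therefore
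$$\mathbb E\operatorname{dist}\big(x',\operatorname{span}\{z_1,\dots,z_n\}\big)\le L\big(\sqrt{1+H}\,e^{-H/160}+2e^{-H/3}\big).$$
Some outcome meets this bound. Adding the error $9/L$ for $x''$ gives a total of at most $e^{-H/500}$ for large $H$, using at most $2n\le r/2$ vectors. The theorem follows with $c_0=1/50000$. ∎

## Appendix B: PROOFS FOR THE DENSELY SAMPLED CASE

We first show that diffuseness survives every projection of moderate rank.

**Lemma B.1.** *Let $(v_i)$ be $\delta$-diffuse in dimension $k$, with $\delta\le1$. Let $P$ be an orthogonal projector of rank $r\ge1$. Then $(Pv_i)$ is $(2\delta^{1/3}k/r)$-diffuse in the range of $P$.*

*Proof.* The bounds on $\sum_iv_iv_i^\top$ pass to the range of $P$. Let $\theta=\delta^{1/3}$ and
$$J'=\{i\in J:|Pv_i|^2\ge\theta|v_i|^2\}.$$
The matrix $I-\sum_{i\in J}v_iv_i^\top$ is positive semidefinite with trace at most $\delta k$. Hence
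$$\sum_{i\in J'}|Pv_i|^2\ge r-\delta k-\theta k\ge r-2\theta k .$$

For the fourth moment, consider the tensor $Z=\sum_{i\in J}v_i^{\otimes4}/|v_i|^2$. Its squared Euclidean norm is the second sum in Definition 3.1. Since $P^{\otimes4}$ is an orthogonal projector,
$$\sum_{i,j\in J'}\frac{\langle Pv_i,Pv_j\rangle^4}{|Pv_i|^2|Pv_j|^2}\le\theta^{-2}\sum_{i,j\in J}\frac{\langle Pv_i,Pv_j\rangle^4}{|v_i|^2|v_j|^2}=\theta^{-2}|P^{\otimes4}Z|^2\le\theta k.\qquad∎$$

**Lemma B.2.** *Let $(v_i)$ be $\delta$-diffuse in dimension $k$, with $\delta$ below a suitable absolute constant. For every $x$, some subfamily spans a subspace $V$ with*
$$\dim V\le(1-\delta^{1/6})k,\qquad\operatorname{dist}(x,V)\le\exp\Big(-\frac{c_0}{72}\log^2(1/\delta)\Big)|x| .$$

*Proof.* Let $m=\lfloor\frac16\log_2(1/\delta)\rfloor$, so that $m\ge\frac1{12}\log(1/\delta)$. We choose vectors in $m$ rounds. Let $P_j$ project orthogonally to the vectors chosen in the first $j$ rounds, with $P_0=I$.

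Suppose $j<m$ and $P_j$ has rank at least $2^{-j}k$. By Lemma B.1, $(P_jv_i)$ is diffuse with parameter at most $2^{j+1}\delta^{1/3}\le\delta^{1/6}$. Apply Theorem 3.1 to $P_jx$, and choose the vectors with the indices it returns. The rank falls by at most half, and $|P_{j+1}x|\le\delta^{c_0/6}|P_jx|$.

After $m$ rounds the rank is at least $2^{-m}k\ge\delta^{1/6}k$, and $|P_mx|\le\delta^{c_0m/6}|x|$. ∎

From now on, let $v_j=(XX^\top)^{-1/2}x_j$. Then $\sum_jv_jv_j^\top=I$ and $\langle v_i,v_j\rangle=Q_{ij}$. For every $T$,
$$\operatorname{dist}(x_i,\operatorname{span}X_T)\le\|X\|\,\operatorname{dist}\big(v_i,\operatorname{span}\{v_j:j\in T\}\big).\tag{B.1}$$

*Proof of Theorem 3.2.* Since $\sum_{i,j}Q_{ij}^2=\sum_iQ_{ii}=d$, convexity gives $\sum_{i,j}Q_{ij}^4\ge\max(p^2,p^3d)$. Hence $\eta\ge\max(1/d,p)$.

Fix $i$ with $Q_{ii}\le p$, and note that $p\le\eta_0\le2/3$. Then $\sum_{j\ne i}v_jv_j^\top\succeq\frac13I$. Put $\theta=\eta^{1/3}$ and $J=\{j\ne i:Q_{jj}\ge\theta p\}$. We have
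$$\sum_{j\notin J}Q_{jj}\le\theta d+1\le2\theta d,\qquad\sum_{j,l\in J}\frac{Q_{jl}^4}{Q_{jj}Q_{ll}}\le\theta d .$$
So $(v_j)_{j\ne i}$ is $2\theta$-diffuse. Apply Lemma B.2 to $x=v_i$, and let $T$ index a basis of $V$ taken from the chosen subfamily. The result follows from Eqs. (B.1) and (1.1), because $\|X\||v_i|\le\sqrt{Np}=\sqrt d$. ∎

## Appendix C: PROOFS FOR THE GENERAL CASE

The next lemma reduces Theorem 3.3 to Lemma B.2.

**Lemma C.1.** *Assume the hypotheses of Theorem 3.3, fix $i_0$ with $Q_{i_0i_0}\le2/3$, and put $\beta=\eta^{1/136}$. There is a set $T_0\not\ni i_0$ with the following property. If $P$ projects orthogonally to $\{v_j:j\in T_0\}$, then $P$ has rank $\lceil\beta d\rceil$ and $(Pv_j)_{j\ne i_0}$ is $18\beta$-diffuse in its range.*

*Proof.* A *state* is a pair of disjoint index sets $(T,G)$ such that $(v_j)_{j\in T}$ is linearly independent. Let $P$ project orthogonally to these vectors, and put
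$$K_{ij}=\langle Pv_i,Pv_j\rangle,\qquad r=d-|T|,\qquad n=N-|T|,\qquad q=r/n,\qquad\Delta_j=K_{jj}-q .$$
The $N\times N$ matrix $K$ is an orthogonal projector of rank $r$. Define
$$\Phi=\sum_{\substack{i,j\in G\\ i\ne j}}K_{ij}^4,\qquad\Psi=\sum_{j\in G}\Delta_j^2,\qquad W=\sum_{j\notin G}K_{jj},$$
and the potential
$$U=\Phi+q\Psi+\tfrac16q^2W+q^2 .$$

*Step 1: pruning.* If $j\in G$ and $|\Delta_j|>q/2$, then $K_{jj}\le3|\Delta_j|$, so $q\Delta_j^2\ge q^2K_{jj}/6$. Removing $j$ from $G$ therefore does not increase $U$. After all such removals the state is *pruned*, meaning that $q/2\le K_{jj}\le3q/2$ for all $j\in G$.

We start from $T=\emptyset$ and $G=[N]\setminus\{i_0\}$, and prune. By Assumption 3.1, this state has
$$U\le p^2(\eta d+2)\le3\eta p^2d .$$

*Step 2: one pivot.* Suppose the state is pruned, $r\ge2$ and $W\le r/2$. We claim that some $\ell\in G$ can be moved to $T$ so that the new potential is at most $(1+132/r)U$.

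Choose $\ell\in G$ with probability $K_{\ell\ell}/R$, where $R=r-W\ge r/2$. Put $w_j=K_{j\ell}/\sqrt{K_{\ell\ell}}$ for $j\ne\ell$, and $w_\ell=0$. Primes denote the new state. For $i,j\ne\ell$ we have $K'_{ij}=K_{ij}-w_iw_j$, and also $K'_{\ell\ell}=0$. In particular $W'\le W$. Moreover $w_j^2\le K_{jj}$ and $\sum_jw_j^2\le1$.

Let $B_{ij}=\sum_{l\notin G}K_{il}K_{lj}$. This matrix is positive semidefinite with trace $W$. Using $K^2=K$, for distinct $i,j\in G$ we obtain
$$\mathbb E\,w_iw_j=\frac{K_{ij}(1-K_{ii}-K_{jj})-B_{ij}}R,\qquad\mathbb E\,w_j^2=\frac{K_{jj}(1-K_{jj})-B_{jj}}R .\tag{C.1}$$
The sum $Y=\sum_{j\in G}w_j^4$ satisfies
$$Y\le\frac{3q}2,\qquad\mathbb EY\le\frac{4\Phi}{qr}.\tag{C.2}$$

To bound $\Phi'$, use the inequality $(a-b)^4\le a^4-4a^3b+8a^2b^2+3b^4$. With all sums over distinct $i,j\in G$, it gives
$$\Phi'\le\sum(K_{ij}-w_iw_j)^4\le\Phi-4\sum K_{ij}^3w_iw_j+8\sum K_{ij}^2w_i^2w_j^2+3Y^2 .$$
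Since $\sum_jK_{ij}^2=K_{ii}\le3q/2$, we have $\sum K_{ij}^2w_i^2w_j^2\le\frac32qY$. By Eq. (C.2), the last two terms have total expectation at most $66\Phi/r$.

The symmetric matrix with entries $K_{ij}^3$ for distinct $i,j\in G$, and zeros elsewhere, has absolute row sums at most $9q^2/4$. This bounds its operator norm, so $\sum K_{ij}^3B_{ij}\le\frac94q^2W$. By Eq. (C.1) and $K_{ii}+K_{jj}-1\le1$, the linear term has expectation at most $\frac8r(\Phi+\frac94q^2W)$. Hence
$$\mathbb E\Phi'\le\Phi+\frac{74\Phi+18q^2W}r .\tag{C.3}$$

To bound $\Psi'$, let $\vartheta=q-q'=(1-q)/(n-1)$, so that $0\le\vartheta\le2/n$. Then
$$\Psi'\le\sum_{j\in G}(\Delta_j+\vartheta-w_j^2)^2\le\Psi+2\sum_{j\in G}\Delta_j(\vartheta-w_j^2)+n\vartheta^2+Y .$$
By Eq. (C.1),
$$\vartheta-\mathbb Ew_j^2=\frac{1-q}{n(n-1)}+q(1-q)\Big(\frac1r-\frac1R\Big)+\frac{q(1-q)-K_{jj}(1-K_{jj})}R+\frac{B_{jj}}R .$$
Bounding the four terms in order gives
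$$|\vartheta-\mathbb Ew_j^2|\le\frac{2q^2}{r^2}+\frac{2qW}{r^2}+\frac{2|\Delta_j|}r+\frac{2B_{jj}}r .$$
On $G$ we have $|\Delta_j|\le q/2$, and so $\sum_{j\in G}|\Delta_j|\le r/2$. Also $n\vartheta^2\le4q/r$. Together with Eq. (C.2), these yield
$$\mathbb E\Psi'\le\Psi+\frac{4\Psi+4qW+6q+4\Phi/q}r .\tag{C.4}$$

Since $q'\le q$ and $W'\le W$, Eqs. (C.3) and (C.4) imply
$$\mathbb EU'\le U+\frac{78\Phi+4q\Psi+22q^2W+6q^2}r\le\Big(1+\frac{132}r\Big)U .$$
The pivot that minimizes $U'$ therefore satisfies the claim.

*Step 3: iteration.* Alternate pivoting and pruning until $r=\lceil\beta d\rceil$. On reaching rank $r$, the potential satisfies $U\le3\eta p^2d\,(d/r)^{132}$. Because $q\ge pr/d$ and $r\ge\beta d$,
$$\frac U{q^2r}\le3\eta\,(d/r)^{135}\le3\beta .$$
In particular $W\le18\beta r\le r/2$ for small $\eta_0$, so Step 2 applies at every stage.

Consider the final state. Since $\eta\ge1/d$, we have $\beta d\ge1$, and hence $r\le2\beta d$. Since $n\ge N-d\ge d/2$, it follows that $q\le4\beta$. Take $J=G$. Then $\sum_{j\in J}K_{jj}=r-W\ge(1-18\beta)r$, and
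$$\sum_{i,j\in J}\frac{K_{ij}^4}{K_{ii}K_{jj}}\le\frac{4\Phi}{q^2}+\sum_{j\in J}K_{jj}^2\le12\beta r+\frac32qr\le18\beta r .$$
Finally,
$$\sum_{j\ne i_0}(Pv_j)(Pv_j)^\top=P-(Pv_{i_0})(Pv_{i_0})^\top,$$
and this lies between $\frac13P$ and $P$ because $|v_{i_0}|^2\le2/3$. ∎

*Proof of Theorem 3.3.* Apply Lemma C.1 with $i_0=i$. Then apply Lemma B.2 to the system $(Pv_j)_{j\ne i}$ and the vector $Pv_i$, with $\delta=18\beta$.

The vectors $v_j$ with indices chosen in the two lemmas span a subspace of codimension at least
$$\delta^{1/6}\beta d\ge\beta^2d=\eta^{1/68}d.$$
Let $T$ index a basis of this subspace taken from those vectors. Then $i\notin T$. For small $\eta_0$ we have $\log(1/\delta)\ge\frac1{272}\log(1/\eta)$, so
$$\operatorname{dist}\big(v_i,\operatorname{span}\{v_j:j\in T\}\big)\le\exp\big(-c\log^2(1/\eta)\big)\sqrt{Q_{ii}} .$$
Eq. (B.1) now gives the first assertion. For the second, choose $i$ with $Q_{ii}\le p\le2/3$, use $\|X\|\sqrt p\le\sqrt d$, and apply Eq. (1.1). ∎
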